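\documentclass{elsarticle}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\dt}{\tau}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{A convergence characterization of symplectic Runge-Kutta pairs
for forward-backward sweeps in control-affine optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu \& Frank (\emph{J.~Comput.~Appl.~Math.}, 2021) showed that the regularized forward-backward sweep decreases the cost when it is discretized by a symplectic Runge-Kutta pair with nonnegative weights. We prove that symplecticity is equivalent to convergence for all problems of a natural class. The setting is control-affine problems with unconstrained controls and quadratic control cost, consistent pairs with an irreducible state method, and maximization at each stage. For a symplectic pair with weights of any sign, discrete extremals approximate the set of optimal controls of every problem. For analytic data, large regularization and small steps, the iterates converge from any bounded piecewise constant guess. For every other pair there is an analytic problem whose only discrete extremal, on every fine mesh, costs $4/3$ of the optimum, and on which the sweep fails to converge from almost every guess. On long time intervals failure can be generic. Under an explicit condition on the coefficients, and for an open dense subset of a class of scalar periodic problems, all discrete extremals miss the optimal average cost by an amount independent of the step size.
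\end{abstract}

\end{frontmatter}

The forward-backward sweep, or method of successive approximations \cite{ChLy82}, solves the equations of the maximum principle by integrating the state forward, integrating the adjoint backward, and updating the control. Li et al.~\cite{Li18} regularized the update so that the cost decreases. Liu and Frank \cite{LiFr21} carried this over to symplectic Runge-Kutta (RK) pairs with nonnegative weights, proving that the discrete cost is monotone and that the increments of the Hamiltonian tend to zero. They point out that the benefit of symplectic integration for \emph{boundary} value problems is not understood, and they suggest that it may appear when minima are not unique or the time interval is long.

It is well known that symplectic pairs produce exact gradients of the discrete cost \cite{Hager00,BoLV06,SS16,TrSoLe24}. This does not show that other pairs fail, and near a nondegenerate extremal any consistent one-step method converges (cf.~\cite{Keller75}). Chyba, Hairer and Vilmart \cite{ChHaVi09} found a clear advantage for symplectic methods in the Martinet problem, and none in two other applications. The work closest to ours is that of McLachlan and Offen \cite{McOf20}, who show that symplectic methods preserve the generic bifurcations of Hamiltonian boundary value problems, whereas nonsymplectic perturbations break the umbilic ones. Their results concern the shape of the bifurcation diagram. Our question is whether the method approximates an optimal control at all.

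We answer this question for control-affine problems with unconstrained controls and quadratic control cost. Theorem \ref{thm:main} states that a consistent pair with an irreducible state method approximates an optimal control of every such problem \emph{if and only if it is symplectic}. The same condition characterizes convergence of the stagewise regularized sweep on every analytic problem. Necessity holds however high the order of the pair. Sufficiency needs no second order optimality condition and no sign condition on the weights, in contrast to \cite{Hager00} and, for the weights, \cite{LiFr21}. With a negative weight the discrete cost can be unbounded below, so a different Lyapunov function is required. For analytic data we obtain convergence of the iterates themselves, where the nonconvex results of \cite{Li18,LiFr21,SeSi} give decay of an increment or a gradient. This last step uses the {\L}ojasiewicz inequality as in \cite{AbMaAn05}, and as Salomon \cite{Sa07} did for monotonic schemes in quantum control.

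Our counterexample has a circle of minimizers. Theorem \ref{thm:long} shows that on long time intervals no such special structure is needed. For generic members of a class of scalar periodic problems, and for pairs satisfying an explicit condition, the error in the average cost does not tend to zero with the step size. The condition holds, for instance, if the classical RK4 method or a Radau IIA method is used for both equations.

We recall the continuous problem in \S\ref{sec:background}, and introduce the discretization and state Theorem \ref{thm:main} in \S\ref{sec:rk}. Sufficiency is proved in \S\ref{sec:conv} and necessity in \S\ref{sec:nec}. Section \ref{sec:long} treats long time intervals, and \S\ref{sec:ill} gives an example that can be solved by hand.

\section{Background\label{sec:background}}

\subsection{Hamiltonian structure of control-affine problems}
The state $x(t)\in\R^d$ and the control $u\in L^2(0,T;\R^m)$ satisfy
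\begin{equation}\label{dyn}
 \dot x=f(x,u)=f_0(x)+B(x)u,\qquad x(0)=\xi,
\end{equation}
and the cost to be minimized is
\begin{equation}\label{cost}
 J[u]=\Phi(x(T))+\int_0^T h(x,u)\,dt,\qquad h(x,u)=h_0(x)+\tfrac12|u|^2 .
\end{equation}
By a \emph{problem} we always mean \eqref{dyn}--\eqref{cost} with $C^\infty$ data such that
\begin{equation}\label{ass}
 |f_0(x)|+|B(x)|\le K(1+|x|),\qquad \inf h_0>-\infty,\qquad \inf\Phi>-\infty .
\end{equation}
The problem is \emph{analytic} if $f_0$, $B$, $h_0$ and $\Phi$ are real analytic. Optimal controls exist, since $J$ is coercive and weakly lower semicontinuous. We denote the optimal cost by $J^*$.

Write $z=(x,\lambda)$ and
\[
 H(z,u)=\lambda\cdot f(x,u)-h(x,u),\qquad \sigma(z)=B(x)^T\lambda,\qquad H^*(z)=H(z,\sigma(z)).
\]
Since $H_u=\sigma(z)-u$, the maximum principle reads
\begin{equation}\label{pmp}
 \dot x=H_\lambda(z,u),\quad \dot\lambda=-H_x(z,u),\quad u=\sigma(z),\qquad
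 x(0)=\xi,\quad \lambda(T)=-\Phi_x(x(T)).
\end{equation}
Thus $z$ solves Hamilton's equations for $H^*$, and optimal controls are smooth.

\subsection{Regularized forward-backward sweep iteration}
Given $u$, the iteration of \cite{Li18} computes $z$ from the two differential equations in \eqref{pmp}. At each time it then replaces $u$ by the maximizer $v$ of
\[
 H(z,v)-\frac\rho2\,|H_z(z,v)-H_z(z,u)|^2 ,
\]
where $\rho>0$ is the regularization parameter. Here $H_z(z,v)-H_z(z,u)=\sigma_z(z)^T(v-u)$, so
\begin{equation}\label{update}
 v=u+P(z)(\sigma(z)-u),\qquad P=(I+\rho\,\sigma_z\sigma_z^T)^{-1}.
\end{equation}
The matrix $P$ is symmetric and $0<P\le I$.

\section{Runge-Kutta pairs and the main result\label{sec:rk}}

A \emph{pair} consists of a state method $\{a_{ij},b_i\}$ and an adjoint method $\{\tilde a_{ij},\tilde b_i\}$, each with $s$ stages. We always assume consistency, $\sum_ib_i=\sum_i\tilde b_i=1$, and write $c_i=\sum_ja_{ij}$. Let $\dt=T/N$ and $t_n=n\dt$. A discrete control is a family $\B u=\{U_{i,n}\}$, $1\le i\le s$, $0\le n<N$. The index $n$ on stage values is often omitted. The state and adjoint equations are
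\begin{align}
 x_{n+1}&=x_n+\dt\sum_ib_iF_i, & X_i&=x_n+\dt\sum_ja_{ij}F_j,\label{rkx}\\
 \lambda_{n+1}&=\lambda_n+\dt\sum_i\tilde b_iG_i, & \Lambda_i&=\lambda_n+\dt\sum_j\tilde a_{ij}G_j,\label{rkl}
\end{align}
where, with $Z_i=(X_i,\Lambda_i)$,
\begin{equation}\label{slopes}
 F_i=f(X_i,U_i),\qquad G_i=-H_x(Z_i,U_i),\qquad x_0=\xi,\qquad \lambda_N=-\Phi_x(x_N).
\end{equation}
The discrete cost and the residual $\B R=\{R_{i,n}\}$ are
\[
 J^\dt[\B u]=\Phi(x_N)+\dt\sum_{n,i}b_ih(X_i,U_i),\qquad R_i=\sigma(Z_i)-U_i .
\]
We call $\B u$ a \emph{discrete extremal} if \eqref{rkx}--\eqref{slopes} hold with $\B R=0$. The \emph{sweep} solves \eqref{rkx} forward, solves \eqref{rkl} backward, and applies \eqref{update} at every stage:
\begin{equation}\label{sweep}
 U_i^{(k+1)}=U_i^{(k)}+P(Z_i^{(k)})R_i^{(k)} .
\end{equation}
Its fixed points are the discrete extremals. For the symplectic Euler method this is the iteration of \cite{LiFr21}. For other symplectic pairs, \cite{LiFr21} regularizes a Hamiltonian attached to the whole step. We use the stagewise form because it is defined for every pair.

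Initial guesses are taken from
\[
 \mathcal G_\dt(L)=\{\B u:\ |U_{i,n}|\le L,\ |U_{i,n}-U_{j,n}|\le L\dt\ \text{ for all } i,j,n\},\qquad L>0 .
\]
This set has nonempty interior. It contains all controls bounded by $L$ that are constant on each step.

\subsection{The discrete product rule}
Define
\[
 M_{ij}=b_i\tilde a_{ij}+b_ja_{ji}-b_i\tilde b_j .
\]
The pair is \emph{symplectic} if $\tilde b=b$ and $M=0$. For arbitrary slopes $F_i$ and $G_i$, the relations \eqref{rkx}--\eqref{rkl} imply
\begin{multline}\label{prod}
 \lambda_{n+1}\cdot x_{n+1}-\lambda_n\cdot x_n
 =\dt\sum_ib_i(\Lambda_i\cdot F_i+G_i\cdot X_i)\\
 -\dt\sum_j(b_j-\tilde b_j)\,G_j\cdot x_n-\dt^2\sum_{i,j}M_{ij}\,F_i\cdot G_j .
\end{multline}
This classical identity (cf.~\cite[Lemma 2.5]{SS16}) is verified by expanding both sides. For a symplectic pair, applying it to the linearized state equation gives the known formula
\begin{equation}\label{grad}
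 \partial J^\dt/\partial U_{i,n}=-\dt\, b_iR_{i,n},
\end{equation}
valid wherever the stage equations are nonsingular.

\subsection{Statement of the result}
The state method is \emph{irreducible} (S-irreducible in \cite[\S IV.12]{HaWa}) if only the partition of $\{1,\dots,s\}$ into singletons has the following property: whenever $i$ and $j$ lie in the same class, $\sum_{l\in\mathcal C}a_{il}=\sum_{l\in\mathcal C}a_{jl}$ for every class $\mathcal C$. This excludes duplicated stages. Methods with distinct $c_i$ are irreducible, and so is the classical RK4 method.

\begin{theorem}\label{thm:main}
For a consistent pair with an irreducible state method, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair is symplectic.
\item[(ii)] For every problem there are discrete extremals $\B u^\dt$, defined for all small $\dt$, such that
\[
 \inf_{u^*\ \mathrm{optimal}}\ \max_{i,n}|U^\dt_{i,n}-u^*(t_n)|\to0\qquad(\dt\to0).
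\]
\item[(iii)] For every problem and every $L>0$ there is $\rho_0$ such that, for each $\rho\ge\rho_0$ and all sufficiently small $\dt$ (depending on $\rho$), the sweep satisfies $\B R^{(k)}\to0$ for all $\B u^{(0)}\in\mathcal G_\dt(L)$.
\item[(iv)] For every analytic problem, with the same quantifiers as in (iii), the sequence $\B u^{(k)}$ converges to a discrete extremal.
\end{enumerate}
Irreducibility is not needed for (i) to imply (ii)--(iv).

If (i) fails, there is one analytic problem such that for all sufficiently small $\dt$ the only discrete extremal is $\B u=0$, with $J^\dt[0]=J[0]=\frac43J^*>0$. For these $\dt$ and every $\rho>0$, the initial guesses for which $\B R^{(k)}\to0$ form a Lebesgue null set.
\end{theorem}

The statement about discrete extremals does not depend on the solver. It applies equally to shooting, Newton's method and Anderson acceleration.

\section{Convergence analysis for symplectic pairs\label{sec:conv}}
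In this section the pair is symplectic, and we prove (ii)--(iv). A stage with negative weight pushes $J^\dt$ upward during the sweep. We show that this effect is controlled by the variation of the residual within a step, and that the sweep contracts this variation.

\subsubsection*{Notation and identities}
For a family $\B w=\{W_{i,n}\}$ of stage vectors put
\[
 |w_n|^2=\sum_i|W_{i,n}|^2,\qquad \|\B w\|^2=\dt\sum_n|w_n|^2,\qquad [\B w]=\dt\sum_{n,i}b_i|W_{i,n}|^2 .
\]
The quadratic form $[\,\cdot\,]$ may be indefinite. Let $\bar w_n=s^{-1}\sum_iW_{i,n}$, and let $\Pi$ be the orthogonal projection $(\Pi\B w)_{i,n}=W_{i,n}-\bar w_n$. Since $\sum_ib_i=1$, Young's inequality gives
\[
 \sum_ib_i|W_{i,n}|^2\ge\tfrac12|\bar w_n|^2-(2|b|^2+|b|)\,|(\Pi\B w)_n|^2 .
\]
Using $|w_n|^2=s|\bar w_n|^2+|(\Pi\B w)_n|^2$, we obtain
\begin{equation}\label{finsler}
 [\B w]\ge\frac1{2s}\|\B w\|^2-C_b\|\Pi\B w\|^2,\qquad C_b=2|b|^2+|b|+1 .
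\end{equation}

For two controls $\B u$ and $\B v$, unmarked quantities belong to $\B u$, a superscript $v$ marks those of $\B v$, and $\delta$ denotes the difference, as in $\delta x_n=x_n^v-x_n$. We write $z_n=(x_n,\lambda_n)$ and define $\B e=\{e_{i,n}\}$ by
\[
 e_{i,n}=H_z(Z_i,V_i)-H_z(Z_i,U_i)=\sigma_z(Z_i)^T(V_i-U_i).
\]

\subsubsection*{Estimates}
The following bounds are proved in the Appendix.

\begin{lemma}\label{lem:est}
For every $r>0$ there are $\dt_r,C>0$ such that for $\dt\le\dt_r$ and $\|\B u\|\le r$ the equations \eqref{rkx}--\eqref{slopes} have a unique solution. It depends smoothly on $\B u$, and analytically if the problem is analytic. If also $\|\B v\|\le r$, then
\begin{align}
 |z_n|+|Z_{i,n}|&\le C, & |Z_{i,n}-z_n|&\le C\dt(1+|u_n|),\label{est1}\\
 |\delta z_n|+|\delta Z_{i,n}|&\le C\|\B e\|, & |\delta Z_{i,n}-\delta z_n|&\le C\dt\big(|e_n|+(1+|v_n|)\|\B e\|\big).\label{est2}
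\end{align}
\end{lemma}

Next we need a stagewise version of the basic estimate of \cite{Li18,LiFr21}.

\begin{lemma}\label{lem:incr}
In the setting of Lemma \ref{lem:est} there is $C_1=C_1(r)>0$ such that
\[
 J^\dt[\B v]-J^\dt[\B u]\le-\dt\sum_{n,i}b_i\big(H(Z_i,V_i)-H(Z_i,U_i)\big)+C_1\|\B e\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{est2}, $\delta\Phi=-\lambda_N\cdot\delta x_N+O(\|\B e\|^2)$. Applying \eqref{prod} to $\delta x$ and $\lambda$ and summing over $n$ gives
\[
 \lambda_N\cdot\delta x_N=\dt\sum_{n,i}b_i\big(\Lambda_i\cdot\delta F_i-H_x(Z_i,U_i)\cdot\delta X_i\big).
\]
Hence
\[
 \delta J^\dt=-\dt\sum_{n,i}b_i\big\{H(X_i^v,\Lambda_i,V_i)-H(Z_i,U_i)-H_x(Z_i,U_i)\cdot\delta X_i\big\}+O(\|\B e\|^2).
\]
By Taylor's theorem the braces equal
\[
 H(Z_i,V_i)-H(Z_i,U_i)+O\big(|e_{i,n}||\delta X_i|+(1+|V_i|)|\delta X_i|^2\big).
\]
By \eqref{est2} and the Cauchy-Schwarz inequality, the remainders contribute $O(\|\B e\|^2)$.
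\end{proof}

\subsubsection*{Convergence of the iteration}
We first fix the constants that do not depend on $\rho$. Let $J_-=\inf\Phi+T\inf h_0$. By Lemma \ref{lem:est} there is $J_+\ge J_-$ with $J^\dt\le J_+$ on $\mathcal G_\dt(L)$ for all small $\dt$. Choose $r_1$ with
\begin{equation}\label{r1}
 r_1^2\ge\max\{sTL^2,\ 4s(J_+-J_-+2)\}.
\end{equation}
By \eqref{est1} we can choose $r$ such that $r>r_1+\|\B R\|$ whenever $\|\B u\|\le r_1$ and $\dt$ is small. Let $\mathcal Z\subset\R^{2d}$ be a closed ball containing all grid and stage values that belong to controls of norm at most $r$. Set $\rho_0=2sC_1(r)$.

Now fix $\rho\ge\rho_0$. From here on, constants may depend on $\rho$ but not on $\dt$. Choose $\eta\in(0,1)$ with $P\ge\eta I$ on $\mathcal Z$, and put $L_1=\max\{L,\eta^{-1}\max_{\mathcal Z}|\sigma|\}$. Define
\[
 \mathcal K=\{\B u:\ \|\B u\|\le r_1,\ \max_{i,n}|U_{i,n}|\le L_1\}\supset\mathcal G_\dt(L).
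\]
Let $\B u\in\mathcal K$, and let $\B v=\B u+\B\Delta$ be the next iterate, so that $\Delta_i=P(Z_i)R_i$. Then $\|\B v\|<r$, and
\[
 |V_i|=|(I-P)U_i+P\sigma|\le(1-\eta)L_1+\eta L_1=L_1 .
\]
By \eqref{est1}, the stage values of both controls lie within $O(\dt)$ of their grid values. Since $\Pi$ commutes with matrices that are constant on each step, any smooth matrix function $Q$ satisfies
\begin{equation}\label{comm}
 \|\Pi(Q(\B Z)\B w)\|\le\max_{\mathcal Z}|Q|\;\|\Pi\B w\|+C\dt\|\B w\|,
\end{equation}
where $|Q|$ is the operator norm.

\emph{The cost.} From $R_i=(I+\rho\sigma_z\sigma_z^T)\Delta_i$ we find
\[
 H(Z_i,V_i)-H(Z_i,U_i)=\Delta_i\cdot R_i-\tfrac12|\Delta_i|^2=\tfrac12|\Delta_i|^2+\rho|e_{i,n}|^2 .
\]
Lemma \ref{lem:incr} gives $\delta J^\dt\le-\frac12[\B\Delta]-\rho[\B e]+C_1\|\B e\|^2$. We apply \eqref{finsler} to both forms and use $\rho\ge2sC_1$ to absorb the last term. We then apply \eqref{comm} to $\B\Delta=P\B R$ and $\B e=\sigma_z^TP\B R$. Since $\|\B\Delta\|\ge\eta\|\B R\|$, the result is
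\begin{equation}\label{dJ}
 J^\dt[\B v]-J^\dt[\B u]\le-\frac{\eta^2}{4s}\|\B R\|^2+C_2\|\Pi\B R\|^2+C\dt^2\|\B R\|^2 .
\end{equation}

\emph{The residual.} The new residual is $R_i^v=(I-P(Z_i))R_i+\sigma(Z_i^v)-\sigma(Z_i)$. By the integral form of the mean value theorem,
\[
 \sigma(Z_i^v)-\sigma(Z_i)=\sigma(z_n^v)-\sigma(z_n)+O\big(|\delta Z_i-\delta z_n|+\dt|\delta z_n|\big).
\]
The projection $\Pi$ annihilates $\sigma(z_n^v)-\sigma(z_n)$. By \eqref{est2}, the remainder has norm at most $C\dt\|\B e\|\le C\dt\|\B R\|$. Thus \eqref{comm} gives $\|\Pi\B R^v\|\le(1-\eta)\|\Pi\B R\|+C\dt\|\B R\|$, and by convexity of the square
\begin{equation}\label{dR}
 \|\Pi\B R^v\|^2\le(1-\eta)\|\Pi\B R\|^2+C\dt^2\|\B R\|^2 .
\end{equation}

\emph{The Lyapunov function.} Define
\[
 \E[\B u]=J^\dt[\B u]+\kappa\|\Pi\B R\|^2,\qquad \kappa=\max\{C_2/\eta,\ C_b\}.
\]
For small $\dt$, \eqref{dJ} and \eqref{dR} yield
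\begin{equation}\label{descent}
 \E[\B v]\le\E[\B u]-\frac{\eta^2}{8s}\|\B R\|^2 .
\end{equation}
To bound $\E$ from below, note that $\|\Pi\sigma(\B Z^v)\|=O(\dt)$, so that $\|\Pi\B v\|^2\le2\|\Pi\B R^v\|^2+C\dt^2$. Moreover $\sum_ib_ih_0(X_i^v)=h_0(x_n^v)+O(\dt)$. With \eqref{finsler} and $\kappa\ge C_b$, this gives for small $\dt$
\begin{equation}\label{lower}
 \E[\B v]\ge J_-+\frac1{4s}\|\B v\|^2-1 .
\end{equation}
For $\B u^{(0)}\in\mathcal G_\dt(L)$ we have $\|\Pi\B R^{(0)}\|=O(\dt)$, and hence
\begin{equation}\label{start}
 \E[\B u^{(0)}]\le J^\dt[\B u^{(0)}]+C\dt^2\le J_++1 .
\end{equation}
If $\B u\in\mathcal K$ and $\E[\B u]\le J_++1$, then \eqref{descent}, \eqref{lower} and \eqref{r1} show that $\B v$ has the same two properties. By induction all iterates are defined and lie in $\mathcal K$, and
\[
 \sum_{k\ge0}\|\B R^{(k)}\|^2\le8s\eta^{-2}(J_+-J_-+2).
\]
This proves (iii), with a bound that is independent of the mesh.

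\emph{Analytic problems.} Fix $\dt$; in this paragraph constants may depend on it. The function $\E$ is analytic near the compact set $\mathcal K$, and \eqref{grad} shows that $\|\nabla\E\|\le C\|\B R\|$ on $\mathcal K$. Let $\E_\infty=\lim\E[\B u^{(k)}]$ and $d_k=\E[\B u^{(k)}]-\E_\infty$. If some $d_k$ is zero, the sequence is stationary from then on by \eqref{descent}, so assume $d_k>0$.

The {\L}ojasiewicz inequality (see \cite{AbMaAn05}) states that near any point $\bar{\B u}$ one has $|\E-\E[\bar{\B u}]|^\theta\le C\|\nabla\E\|$ for some $\theta\in(0,1)$. Cover the compact set of accumulation points by finitely many such neighborhoods. This gives one $\theta$ with $d_k^\theta\le C\|\B R^{(k)}\|$ for all large $k$. By concavity and \eqref{descent},
\[
 d_k^{1-\theta}-d_{k+1}^{1-\theta}\ge(1-\theta)d_k^{-\theta}(d_k-d_{k+1})
 \ge c\|\B R^{(k)}\|\ge c\|\B u^{(k+1)}-\B u^{(k)}\|
\]
with $c>0$. The increments are therefore summable, and the limit has zero residual. This proves (iv).

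\subsubsection*{Convergence of the discretization}
Let $u^*$ be optimal, and start the sweep from $U^{(0)}_{i,n}=u^*(t_n)$ with a fixed $\rho\ge\rho_0$. By consistency $J^\dt[\B u^{(0)}]=J^*+O(\dt)$. Any accumulation point $\B u^\dt\in\mathcal K$ of the iterates is a discrete extremal. By \eqref{descent} and \eqref{start},
\[
 J^\dt[\B u^\dt]=\E[\B u^\dt]\le J^*+O(\dt).
\]
Its grid values are bounded uniformly in $\dt$, and they satisfy Euler's method for the Hamiltonian system of $H^*$ up to $O(\dt^2)$ per step. Every sequence $\dt\to0$ has a subsequence along which $\lambda_0$ converges. Along it, the grid and stage values converge uniformly to a solution $z$ of \eqref{pmp}. The controls $U_i=\sigma(Z_i)$ converge uniformly to $\bar u=\sigma(z)$, and $J[\bar u]=\lim J^\dt[\B u^\dt]\le J^*$. So $\bar u$ is optimal, which proves (ii).

\section{Nonconvergence for nonsymplectic pairs\label{sec:nec}}
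Now let the pair be nonsymplectic, with an irreducible state method. We construct a problem with a rotational symmetry, whose controllability Gramian is a positive number. Its discrete counterpart is a complex number, and the imaginary part is exactly the accumulated defect in the product rule \eqref{prod}.

\subsubsection*{Detecting the defect}
Let $g$ be a vector field on $\R^{d_0}$ whose components are trigonometric polynomials. Let $Y_i(\dt,y)$ be the stage values of the state method for $\dot y=g(y)$, in a step starting at $y$. Since $g$ is globally Lipschitz, they are analytic in $(\dt,y)$ for $\dt$ in an interval around zero. The following separation property is a standard device (cf.~\cite[\S IV.12]{HaWa}, \cite[\S VI.7]{HLW}). We include a proof.

\begin{lemma}\label{lem:sep}
There is such a $g$ for which the $Y_i(\dt,0)$ are pairwise distinct for all small $\dt>0$.
\end{lemma}

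\begin{proof}
Write $i\sim j$ if $Y_i(\cdot,0)\equiv Y_j(\cdot,0)$ for every $g$ in every dimension. A Cartesian product of finitely many fields gives one $g$ with $Y_i(\cdot,0)\not\equiv Y_j(\cdot,0)$ whenever $i\not\sim j$. By analyticity these values differ for all small $\dt>0$. Fix such a step $\dt_1$, so small that all $Y_i(\dt_1,0)$ lie in $(-\pi,\pi)^{d_0}$.

For an equivalence class $\mathcal C$, choose a trigonometric polynomial $\phi$ with $\phi(Y_l(\dt_1,0))$ equal to $1$ for $l\in\mathcal C$ and to $0$ otherwise. Append the equation $\dot y'=\phi(y)$. Its stage values $\dt\sum_la_{il}\phi(Y_l)$ agree for $i\sim j$ when $\dt$ is small, and hence at $\dt_1$ by analyticity. Thus $\sum_{l\in\mathcal C}a_{il}=\sum_{l\in\mathcal C}a_{jl}$. By irreducibility all classes are singletons.
\end{proof}

Fix this $g$. For real trigonometric polynomials $\alpha$ and $\gamma$, put $\beta=e^{2\alpha}$ and
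\[
 \mathcal Q(\dt,y,\omega)=\omega\sum_j(b_j-\tilde b_j)\gamma(Y_j)+\dt\sum_{i,j}M_{ij}\beta(Y_i)\gamma(Y_j),\qquad\omega\in\R .
\]
At $(\dt,y)=(\dt_1,0)$ we can prescribe $(\gamma(Y_j))_j\in\R^s$ and $(\beta(Y_i))_i\in(0,\infty)^s$ arbitrarily. Since $b\ne\tilde b$ or $M\ne0$, we can choose $\alpha$ and $\gamma$ so that $\mathcal Q\not\equiv0$. By analyticity there is $q\ge0$ such that
\begin{equation}\label{Qexp}
 \mathcal Q(\dt,y,\omega)=\dt^q\big(\omega\mathcal Q_1(y)+\mathcal Q_2(y)\big)+O(\dt^{q+1}),
 \qquad(\mathcal Q_1,\mathcal Q_2)\not\equiv0,
\end{equation}
uniformly for bounded $\omega$.

Let $y(t)$ solve $\dot y=g(y)$ with $y(0)=y_0$, and let $\omega(t)=\int_0^t\beta(y(t'))\,dt'$. There are $y_0$ and $T>0$ for which
\begin{equation}\label{Ine}
 \mathcal I=\int_0^T\big(\omega(t)\mathcal Q_1(y(t))+\mathcal Q_2(y(t))\big)\,dt\ne0 .
\end{equation}
Otherwise the integrand would vanish for all $y_0$ and all $t\ge0$. Setting $t=0$ would give $\mathcal Q_2\equiv0$, and then $\omega(t)>0$ for $t>0$ would give $\mathcal Q_1\equiv0$. We fix such $y_0$ and $T$.

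\subsubsection*{The problem}
Identify $\R^2$ with $\Cx$. The state is $(y,w_1,w_2)\in\R^{d_0}\times\Cx\times\Cx$, with initial value $(y_0,0,0)$, and the control is $u\in\Cx$. Let
\begin{equation}\label{ex}
\begin{gathered}
 \dot y=g(y),\qquad\dot w_1=e^{\alpha(y)}u,\qquad\dot w_2=\ii\gamma(y)w_1,\\
 J[u]=\frac{(|\zeta|^2-2)^2}{4W_0}+\frac12\int_0^T|u|^2dt,\qquad\zeta=w_1(T)+w_2(T),
\end{gathered}
\end{equation}
where
\[
 W_0=\int_0^T(1+\Gamma(t)^2)\beta(y(t))\,dt,\qquad\Gamma(t)=\int_t^T\gamma(y(t'))\,dt' .
\]
This problem is analytic and satisfies \eqref{ass}. Integration by parts gives
\begin{equation}\label{zeta}
 \zeta=\int_0^T(1+\ii\Gamma)e^{\alpha}u\,dt .
\end{equation}
Hence $\int|u|^2dt\ge|\zeta|^2/W_0$, with equality exactly for $u=\zeta e^\alpha(1-\ii\Gamma)/W_0$. The function $\frac12|\zeta|^2+\frac14(|\zeta|^2-2)^2$ is minimal at $|\zeta|=1$. So the optimal controls form a circle, they satisfy $|u^*(t)|\ge W_0^{-1}\min e^\alpha$, and
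\[
 J^*=\frac3{4W_0},\qquad J[0]=J^\dt[0]=\frac1{W_0}.
\]

\subsubsection*{The discrete extremals}
The stage values $Y_{i,n}$ do not depend on the control. We write $\alpha_i$, $\beta_i$, $\gamma_i$ for the values of the three functions there. The equations for $w_1$, $w_2$ and their adjoints $\mu_1$, $\mu_2$ are successive quadratures, and the adjoint equation for $y$ is linear with matrix $-g_y^T$. So for small $\dt$ the system \eqref{rkx}--\eqref{slopes} is uniquely solvable for \emph{every} $\B u$, and the solution is analytic in $\B u$. The discrete value $\zeta=w_{1,N}+w_{2,N}$ is a complex linear functional $\Ell(\B u)$.

The adjoint equations for $w_1$ and $w_2$ are
\[
 \dot\mu_1=\ii\gamma\mu_2,\qquad\dot\mu_2=0,\qquad\mu_1(T)=\mu_2(T)=\nu:=(2-|\zeta|^2)\zeta/W_0,
\]
and $\sigma=e^\alpha\mu_1$. Let $\bar\Gamma_n$ and $\Gamma_i$ be the real grid and stage values of \eqref{rkl} with slopes $-\gamma_i$ and $\bar\Gamma_N=0$. The stage values of $\mu_1$ are then $\nu(1-\ii\Gamma_i)$, so that
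\begin{equation}\label{Rex}
 \B R=\nu\B p-\B u,\qquad p_{i,n}=e^{\alpha_i}(1-\ii\Gamma_i).
\end{equation}
Define the discrete Gramian $W=\Ell(\B p)$.

Let $\omega_n$ and $\Omega_i$ be the real grid and stage values of \eqref{rkx} with slopes $\beta_i$ and $\omega_0=0$. Under the control $\B p$, the slopes of $w_1$ are $\beta_i(1-\ii\Gamma_i)$, so its stage values have real parts $\Omega_i$. Consequently
\[
 \im W=\dt\sum_{n,i}b_i(\gamma_i\Omega_i-\beta_i\Gamma_i).
\]
Now apply \eqref{prod} to $\omega$ and $\bar\Gamma$ and sum over $n$. Both boundary terms vanish. With \eqref{Qexp} and \eqref{Ine} we find, for all small $\dt$,
\begin{equation}\label{ImW}
 \im W=\dt\sum_n\mathcal Q(\dt,y_n,\omega_n)=\dt^q\big(\mathcal I+O(\dt)\big)\ne0 .
\end{equation}
By \eqref{Rex}, $\Ell(\B R)=W\nu-\zeta=(\ell W-1)\zeta$, where $\ell=(2-|\zeta|^2)/W_0$ is real. The distance from $1$ to the line $\R W$ is $|\im W|/|W|$. Therefore
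\begin{equation}\label{gap}
 |\Ell(\B R)|\ge\frac{|\im W|}{|W|}\,|\zeta| .
\end{equation}
If $\B R=0$, then $\zeta=0$, $\nu=0$ and $\B u=0$. So zero is the only discrete extremal, and (ii) fails.

\subsubsection*{Behavior of the iteration}
In the same way, \eqref{gap} and \eqref{Rex} show that $\B R^{(k)}\to0$ implies $\B u^{(k)}\to0$. It remains to show that the basin of zero is a null set.

The sweep is a real analytic map $\mathcal S$ on the whole control space. Since $\sigma_z\sigma_z^T=\beta I$ when $\mu_1=0$, its derivative at zero is the complex linear map
\[
 \mathcal S'(0)\B v=\B v+\frac{2W_0^{-1}\Ell(\B v)\,\B p-\B v}{1+\rho\beta},
\]
where the division is stagewise. If $\mathcal S'(0)\B v=0$ with $\B v\ne0$, then $\B v$ is a multiple of $\B p/\beta$ and $2\Ell(\B p/\beta)=-\rho W_0$. But by \eqref{zeta} and consistency, $\Ell(\B p/\beta)\to\int_0^T(1+\Gamma^2)\,dt>0$ as $\dt\to0$. Hence for small $\dt$ the map $\mathcal S'(0)$ is invertible for every $\rho>0$.

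For $\theta\in[0,1]$ put $\beta_\theta=1-\theta+\theta\beta$, and consider the holomorphic function
\[
 \chi^\dt_\theta(\varsigma)=1-\frac2{W_0}\,\Ell\Big(\frac{\B p}{1+\varsigma\beta_\theta}\Big),\qquad\re\varsigma>0 .
\]
As $\dt\to0$ it converges, uniformly in $\theta$ and locally uniformly in $\varsigma$, to
\[
 \chi_\theta(\varsigma)=1-\frac2{W_0}\int_0^T\frac{(1+\Gamma^2)\beta}{1+\varsigma\beta_\theta}\,dt .
\]
On the positive axis $\chi_\theta$ increases from $-1$ to $1$, so it has a zero. By Hurwitz's theorem and compactness of $[0,1]$, for small $\dt$ every $\chi^\dt_\theta$ has a zero $\varsigma$ with $\re\varsigma>0$. Take $\theta=\rho/(1+\rho)$. Then $\B p/(1+\varsigma\beta_\theta)$ is an eigenvector of $\mathcal S'(0)$, and its eigenvalue $1+\varsigma/(1+\rho)$ has modulus greater than one.

We conclude as in \cite{Lee16}. The center-stable manifold theorem \cite[Theorem III.7]{Shub} applies to a fixed point of a local diffeomorphism with an eigenvalue outside the unit circle. It states that the points whose forward orbits stay in a small neighborhood lie in a $C^1$ submanifold $\mathcal N$ of positive codimension. The basin of zero is thus contained in $\bigcup_k\mathcal S^{-k}(\mathcal N)$. The analytic function $\det\mathcal S'$ is not identically zero, so $\mathcal S$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Hence the basin is null.

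Since $\mathcal G_\dt(L)$ has positive measure, (iii) and (iv) fail. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Long time intervals\label{sec:long}}
When the optimal long-term motion is periodic, translation in time takes over the role of the rotation in \eqref{ex}, and no symmetry of the data is needed. In this section $d=m=1$ and $\tilde b=b$.

Let $\mathcal P$ be the convex set of pairs $(\omega,\varphi)$ of smooth $2\pi$-periodic functions of $x$, with $\omega>0$ and $\varphi$ of mean zero. We give it the $C^\infty$ topology. Each element defines the problem
\begin{equation}\label{per}
 \dot x=f_0(x)+u,\qquad f_0=\omega-\varphi,\qquad h_0=\omega\varphi-\tfrac12\varphi^2,\qquad\Phi=0 .
\end{equation}
Up to an additive constant in $h_0$, these problems form an open set of periodic data $(f_0,h_0)$. Indeed $\omega=(f_0^2+2h_0)^{1/2}$ and $\varphi=\omega-f_0$, and after a small perturbation the mean of $\varphi$ is restored by adjusting that constant. We have
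\begin{equation}\label{cal}
 h(x,u)=\tfrac12(u-\varphi)^2+\varphi\,f(x,u),\qquad H^*=\omega\,(\lambda-\varphi)+\tfrac12(\lambda-\varphi)^2 .
\end{equation}
A primitive $S$ of $\varphi$ is periodic, and
\[
 J[u]=S(x(T))-S(\xi)+\tfrac12\int_0^T(u-\varphi(x))^2dt .
\]
So $J^*$ is bounded uniformly in $T$, and the feedback $u=\varphi(x)$ is optimal up to a bounded amount. Define
\[
 \widehat M(\theta)=\sum_{i,j}M_{ij}\,e^{\ii\theta(c_i-c_j)} .
\]

\begin{theorem}\label{thm:long}
Consider a consistent pair with $\tilde b=b$, applied to \eqref{per}. The constants $c,C,\dt_0>0$ below depend on the pair and on $(\omega,\varphi)$, but not on $T$ or $\xi$.
\begin{enumerate}
\item[(a)] Let the pair be symplectic with positive weights. For every element of $\mathcal P$, every $\dt\le\dt_0$ and every $T=N\dt$, there is a discrete extremal with $|J^\dt[\B u]-J^*|\le C(1+\dt T)$.
\item[(b)] Let $\widehat M\not\equiv0$. There are an integer $q\ge1$ and an open dense set $\mathcal O\subset\mathcal P$ such that, for every element of $\mathcal O$, every $\dt\le\dt_0$ and every $T=N\dt\ge C\dt^{-q}$, all discrete extremals satisfy $J^\dt[\B u]-J^*\ge cT$.
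\end{enumerate}
\end{theorem}

{\bf Remark.} {\it If the $c_i$ are distinct, the constant term of $\widehat M$ is the trace of $M$. Suppose one method is used for both equations. The trace is then $-\sum_ib_i^2$ for an explicit method. It is positive for a nonsymplectic algebraically stable method, such as Radau IIA. For the classical RK4 method, the coefficient of $e^{\ii\theta}$ is $M_{41}=-1/36$. So (b) applies to all of these.}

\subsubsection*{Estimates}
For a discrete extremal we have $U_i=\Lambda_i$ and $|F_i|+|G_i|\le C(1+|\Lambda_i|)$. Hence, for small $\dt$,
\begin{equation}\label{move}
 |Z_i-z_n|+|z_{n+1}-z_n|\le C\dt(1+|\lambda_n|).
\end{equation}
Put $\epsilon_n=\lambda_n-\varphi(x_n)$. By \eqref{cal} and \eqref{move},
\[
 \dt\sum_ib_ih(X_i,U_i)=\tfrac12\dt\epsilon_n^2+S(x_{n+1})-S(x_n)+O\big(\dt^2(1+\epsilon_n^2)\big).
\]
Summing over $n$, every discrete extremal satisfies
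\begin{equation}\label{costlow}
 J^\dt[\B u]\ge\tfrac14\dt\sum_n\epsilon_n^2-C(1+\dt T).
\end{equation}

This gives (a). Since $f_0$ is globally Lipschitz, $J^\dt$ is defined and smooth for all controls once $\dt\le\dt_0$. For positive weights it is coercive, and by \eqref{grad} a minimizer is a discrete extremal. The feedback $U_i=\varphi(X_i)$ has cost at most $C(1+\dt T)$ by \eqref{cal}, and \eqref{costlow} is the matching lower bound.

\subsubsection*{Drift of the energy}
Energy drift of nonsymplectic methods on rotating orbits is known for initial value problems \cite{FaHaPh04}. We describe it by the usual averaging procedure (cf.~\cite{HLW}). For the moment $\varphi$ may have any mean.

On the cylinder $(x\bmod2\pi,\lambda)$, a neighborhood of the circle $\lambda=\varphi(x)$ is foliated by the periodic orbits $H^*=E$. They are given by
\[
 \lambda=\varphi_E:=\varphi-\omega+\omega_E,\qquad\dot x=\omega_E:=(\omega^2+2E)^{1/2}.
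\]
Let $\psi_\dt$ be the one-step map of the pair applied to $H^*$. There are smooth functions $H_j$, with zero time average on each orbit, and $D_j(E)$, such that $H^{[l]}=H^*+\sum_{j=1}^l\dt^jH_j$ satisfies
\begin{equation}\label{avg}
 H^{[l]}\circ\psi_\dt-H^{[l]}=\sum_{j=1}^l\dt^{j+1}D_j(H^*)+O(\dt^{l+2}),\qquad l\ge0 .
\end{equation}
For $l=0$ this is consistency. Given \eqref{avg}, let $\varrho$ be the coefficient of $\dt^{l+2}$ on the left. Adding $\dt^{l+1}H_{l+1}$ changes it to $\varrho+\dot H_{l+1}$, where the dot is the derivative along the flow. So we take $D_{l+1}$ to be the time average of $\varrho$, and solve $\dot H_{l+1}=D_{l+1}-\varrho$ by quadrature.

Write $\mathcal D_j(\omega,\varphi)=D_j(0)$. In the coordinates $(x,E)$, the construction uses finitely many sums, products, derivatives and quadratures, together with the root $\omega_E$ and divisions by $\omega_E$ and by the period. Hence it depends smoothly on parameters, and $\mathcal D_j$ is continuous. The same formulas extend holomorphically in the parameter of a line segment of data, so $\mathcal D_j$ is real analytic along such segments.

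We note two invariances. First, RK pairs commute with translations in $\lambda$, so adding a constant to $\varphi$ does not change $\mathcal D_j$. Second, $H^*-E$ is the Hamiltonian \eqref{cal} of the data $(\omega_E,\varphi_E)$, so
\begin{equation}\label{shift}
 D_j(E)=\mathcal D_j(\omega_E,\varphi_E).
\end{equation}

\begin{lemma}\label{lem:drift}
If $\widehat M\not\equiv0$, then some $\mathcal D_j$ does not vanish identically on $\mathcal P$.
\end{lemma}

\begin{proof}
Suppose they all vanish. By the two invariances, all $D_j$ vanish for all data. Fix $l$ and a phase $\vartheta$, and consider
\[
 H^*=\lambda+\tfrac12\lambda^2+\varepsilon_1\lambda\sin(x+\vartheta)+\varepsilon_2\sin x .
\]
For small $\varepsilon=(\varepsilon_1,\varepsilon_2)$ this has the form \eqref{cal}. Near $\lambda=0$, the curve $H^{[l]}=0$ is a graph over $x$ that depends smoothly on $(\dt,\varepsilon)$. By \eqref{avg}, its image under $\psi_\dt$ is a graph at distance $O(\dt^{l+2})$ from it. Let $z_0$ run once around the curve and put $z_1=\psi_\dt(z_0)$. Then
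\[
 \mathcal F(\dt,\varepsilon)=\oint(\lambda_1\,dx_1-\lambda_0\,dx_0)=O(\dt^{l+2}).
\]
Since $\mathcal F$ is smooth, its derivatives in $\varepsilon$ are also $O(\dt^{l+2})$.

Apply \eqref{prod} to $dx$ and $\lambda$. The form $\Lambda_i\,dF_i+G_i\,dX_i=d(\Lambda_iF_i-H^*(Z_i))$ is exact, so
\[
 \mathcal F=-\dt^2\sum_{i,j}M_{ij}\oint G_j\,dF_i .
\]
For $\varepsilon_2=0$ the circle $\lambda=0$ is invariant under $\psi_\dt$. By induction every $H_j$ vanishes on it, so it is the curve in question. On it $\Lambda_i=0$, $G_j=0$ and $dF_i=\varepsilon_1\,d\sin(X_i+\vartheta)$. At $\varepsilon=0$ we have $X_i=x_0+c_i\dt$ and $\partial G_j/\partial\varepsilon_2=-\cos X_j$. Therefore
\[
 \frac{\partial^2\mathcal F}{\partial\varepsilon_1\partial\varepsilon_2}(\dt,0)
 =\dt^2\sum_{i,j}M_{ij}\int_0^{2\pi}\cos(x+c_j\dt)\cos(x+c_i\dt+\vartheta)\,dx
 =\pi\dt^2\re\big(e^{\ii\vartheta}\widehat M(\dt)\big).
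\]
As $\vartheta$ and $l$ are arbitrary, the entire function $\widehat M$ vanishes to all orders at zero. This is a contradiction.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:long}(b)}
Let $q$ be the least index with $\mathcal D_q\not\equiv0$, and let $\mathcal O=\{\mathcal D_q\ne0\}\subset\mathcal P$. This set is open. It is dense because $\mathcal P$ is convex and $\mathcal D_q$ is analytic along segments. By \eqref{shift}, $D_j\equiv0$ for $j<q$.

Fix data in $\mathcal O$. We assume $\mathcal D_q>0$; for the other sign the monotonicity below is reversed. Choose $\delta,c_1>0$ such that $D_q\ge2c_1$ on the annulus $\mathcal A$ formed by the orbits with $|E|\le3\delta$. By \eqref{move}, a discrete extremal with $z_n\in\mathcal A$ has stage values close to $z_n$, so $z_{n+1}=\psi_\dt(z_n)$. For small $\dt$, \eqref{avg} gives
\begin{equation}\label{mono}
 H^{[q]}(z_{n+1})-H^{[q]}(z_n)\ge c_1\dt^{q+1}\qquad\text{if }z_n\in\mathcal A .
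\end{equation}

Define $\bar H$ on the cylinder as follows. On $\mathcal A$ it is $H^{[q]}$ truncated to $[-2\delta,2\delta]$. It equals $2\delta$ above $\mathcal A$ and $-2\delta$ below $\mathcal A$. We claim that $\bar H(z_n)$ is nondecreasing. If $z_n$ and $z_{n+1}$ both lie in $\mathcal A$, this follows from \eqref{mono}. If one of them lies outside, then by \eqref{move} the other lies outside on the same side, or within $O(\dt)$ of that boundary of $\mathcal A$. For small $\dt$ the two values of $\bar H$ then agree.

Whenever $z_n$ lies on an orbit with $|E|\le\delta$, the truncation is inactive at $z_n$ and $z_{n+1}$, so $\bar H$ increases by at least $c_1\dt^{q+1}$. This can happen at most $4\delta/(c_1\dt^{q+1})$ times. At all other indices $|\epsilon_n|\ge c_2$, where $c_2>0$ depends only on $\delta$ and $\omega$. By \eqref{costlow},
\[
 J^\dt[\B u]\ge\tfrac14c_2^2\Big(T-\frac{4\delta}{c_1}\dt^{-q}\Big)-C(1+\dt T).
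\]
Since $J^*$ is bounded, (b) follows. \qed

\section{Illustration\label{sec:ill}}
For Euler's method the mechanism of \S\ref{sec:nec} can be followed explicitly. Take $s=1$ and $a_{11}=0$. In \eqref{ex} omit $y$, and put $\alpha=0$ and $\gamma=1$. Then $W_0=T+T^3/3$ and $W=W_0+O(\dt)$, and the first equality in \eqref{ImW} gives
\[
 \im W=(\tilde a_{11}-1)\,\dt T .
\]
Here $P=(1+\rho)^{-1}I$. Applying $\Ell$ to \eqref{sweep} gives the closed recursion
\[
 \zeta^{(k+1)}=\frac{\rho+(2-|\zeta^{(k)}|^2)\,W/W_0}{1+\rho}\;\zeta^{(k)} .
\]
When $W=W_0$, the induced map of $|\zeta|^2$ has the fixed point $1$ with multiplier $(\rho-1)/(\rho+1)$. So for fixed $\rho>0$ and small $\dt$ there is an attracting invariant circle $|\zeta|=1+O(\dt)$.

For the symplectic Euler method, $\tilde a_{11}=1$, the number $W$ is real and the circle consists of fixed points. For $\tilde a_{11}=0$, each sweep rotates the circle by the angle
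\[
 -\frac{\dt T}{(1+\rho)W_0}+O(\dt^2).
\]
Iterates attracted to the circle travel around it forever. Refining the mesh slows the rotation but does not stop it.

\section{Summary}
For control-affine problems with unconstrained controls and quadratic control cost, a consistent Runge-Kutta pair with an irreducible state method approximates an optimal control of every problem exactly when it is symplectic. The same condition decides whether the stagewise regularized sweep converges for every analytic problem, given large $\rho$, small $\dt$ and an initial guess in $\mathcal G_\dt(L)$. The signs of the weights play no role in this equivalence. Necessity carries over to any larger class of problems, whereas we have not proved sufficiency for control constraints or nonaffine dynamics.

On long intervals, pairs with common weights and $\widehat M\not\equiv0$ miss the optimal average cost for generic problems of the scalar class \eqref{per}, however small the step. Theorem \ref{thm:long} does not cover nonsymplectic pairs with $\widehat M\equiv0$, such as the trapezoidal rule. Theorem \ref{thm:main} does apply to that method.

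\section*{Appendix}
Here we prove Lemma \ref{lem:est}. Put $\varpi_n=\dt(1+|u_n|)$. For $\|\B u\|\le r$,
\[
 \sum_n\varpi_n\le T+r\sqrt T,\qquad\max_n\varpi_n\le\dt+r\sqrt\dt .
\]
By \eqref{ass}, any solution of the stage equations in \eqref{rkx} satisfies
\[
 \max_i|X_i-x_n|\le C\varpi_n(1+\max_i|X_i|).
\]
For small $\dt$ this implies $\max_i|X_i-x_n|\le2C\varpi_n(1+|x_n|)$, and then $1+|x_{n+1}|\le(1+C'\varpi_n)(1+|x_n|)$. The discrete Gr\"onwall lemma bounds all $x_n$ and $X_{i,n}$ in terms of $r$.

On a fixed ball containing the unit neighborhood of these values, $f(\cdot,U_i)$ has Lipschitz constant $C(1+|U_i|)$. For small $\dt$ the stage map is therefore a contraction of the set $\max_i|X_i-x_n|\le1$ into itself. This gives existence and uniqueness step by step. The implicit function theorem gives smooth or analytic dependence on $\B u$.

In backward form the adjoint stages are
\[
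 \Lambda_i=\lambda_{n+1}-\dt\sum_j(\tilde b_j-\tilde a_{ij})G_j .
\]
Here $G_j$ is affine in $\Lambda_j$, with coefficients bounded by $C(1+|U_j|)$. Since $\lambda_N$ is bounded, the same argument applies backward in time. This proves \eqref{est1}.

For two controls, the definition of $\B e$ gives
\begin{equation}\label{dslopes}
 |\delta F_i|\le|e_{i,n}|+C(1+|V_i|)|\delta X_i|,\qquad
 |\delta G_i|\le|e_{i,n}|+C(1+|V_i|)|\delta Z_i| .
\end{equation}
With $\varpi_n^v=\dt(1+|v_n|)$ and $\dt$ small, it follows that
\[
 \max_i|\delta X_i|\le2|\delta x_n|+C\dt|e_n|,\qquad
 |\delta x_{n+1}|\le(1+C\varpi_n^v)|\delta x_n|+C\dt|e_n| .
\]
Since $\delta x_0=0$ and $\dt\sum_n|e_n|\le\sqrt T\|\B e\|$, we obtain $|\delta x_n|+|\delta X_{i,n}|\le C\|\B e\|$. Likewise $|\delta\lambda_N|\le C\|\B e\|$, and
\begin{align*}
 \max_i|\delta\Lambda_i|&\le2|\delta\lambda_{n+1}|+C\dt|e_n|+C\varpi_n^v\|\B e\|,\\
 |\delta\lambda_n|&\le(1+C\varpi_n^v)|\delta\lambda_{n+1}|+C\dt|e_n|+C\varpi_n^v\|\B e\| .
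\end{align*}
Gr\"onwall's lemma gives the first bound in \eqref{est2}. Inserting it into \eqref{dslopes} and using the stage equations gives the second. \qed

\end{document}
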